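\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}
\title{About what block-rescaled covariance matrices remember}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an orthogonally invariant random covariance matrix can be recovered, in law and up to a scalar factor, from its block-rescaled version. In every fixed dimension $d\ge3$, we prove that this is possible exactly when there are at least three blocks and none of them is larger than $d/2$. As the dimension grows, three or more blocks of any proportions determine the limiting spectral distribution up to a dilation. For equal blocks the rescaled spectrum alone does so, through an explicit formula. With three or more equal blocks, the generalised Kesten--McKay law thus characterises the Marchenko--Pastur law. With two, the arcsine law arises from an infinite-dimensional family of spectra.
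\end{abstract}

\section*{Introduction}
Split $d=p_1+\dots+p_k$ coordinates into $k\ge2$ blocks of sizes $p_1\ge\dots\ge p_k$ and call $P_1,\dots,P_k$ the corresponding coordinate projections. For a positive definite $d\times d$ matrix $\Sigma$, set
\[
\Sigma_0:=\sum_{b=1}^kP_b\Sigma P_b
\qquad\text{and}\qquad
R(\Sigma):=\Sigma_0^{-1/2}\,\Sigma\,\Sigma_0^{-1/2}.
\]
An index zero will always denote the block-diagonal part of a matrix. Since $\Sigma\preceq k\Sigma_0$, the spectrum of $R(\Sigma)$ lies in $[0,k]$. Let $L$ be the group of invertible block-diagonal matrices. For $l\in L$,
\begin{equation}
\label{eq: Inv}
R(l\Sigma l^\top)=U\,R(\Sigma)\,U^\top,
\qquad\text{where}\qquad
U=(l\Sigma_0l^\top)^{-1/2}\,l\,\Sigma_0^{1/2}\in L \text{ is orthogonal}.
\end{equation}
Statistically, \eqref{eq: Inv} means that block-rescaling removes the unknown covariances of the blocks.

\citet{M22} showed that, for two equal and independent Gaussian blocks, the rescaled empirical covariance matrix has an arcsine limiting spectrum when the ratio of dimension to sample size tends to one, and conjectured a generalised Kesten--McKay law for smaller ratios. Both laws are transforms of the law of \citet{W80} for canonical correlations. \citet[Theorem~1.9]{BHXZ} obtained the limit for any number of blocks and for non-Gaussian entries, and \citet{Z23} treated two dependent blocks. These results all go from the covariance matrix to its rescaled version.

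\section{Undoing the block-rescaling of isotropic covariance matrices}

We go in the other direction. Suppose that the rescaled matrix behaves as it does for Gaussian data. Was the original matrix a Wishart matrix, or did the rescaling remove more than the covariances of the blocks? We have not found this question in the literature. It has a classical scalar relative: the law of the ratio of two i.i.d.\ variables does not determine their common law \citep{L58}, while the joint law of two ratios formed from three positive variables does so up to scale, provided that a Mellin transform does not vanish \citep{K67}. The Lukacs-type characterisations of the Wishart and Marchenko--Pastur laws \citep{OR62,BB06} are of another kind, since they assume that a quotient is independent of, or free from, a sum.

Some notation is needed. A random positive definite matrix $S$ is \emph{isotropic} if $OSO^\top\eqd S$ for every orthogonal $O$, and its \emph{shape} is $[S]:=S/\det(S)^{1/d}$. Gaussian or elliptical samples with uncorrelated blocks have an empirical covariance matrix $\Sigma_0^{1/2}S\Sigma_0^{1/2}$ with $S$ isotropic. By \eqref{eq: Inv}, none of the statistics used below to recover $S$ depends on $\Sigma_0$, so we take $\Sigma_0=I_d$. As $R(S)=R([S])$, the shape is the most that one can hope for.

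We write $\mu_S$ for the empirical spectral distribution of $S$ and $\dto$ for weak convergence in probability. The \emph{block moments} of $R$ are the numbers
\[
\frac1d\tr\big(P_{b_1}R\,P_{b_2}R\cdots P_{b_m}R\big),\qquad m\ge1,\quad b_1,\dots,b_m\in\{1,\dots,k\}.
\]
For a law $\mu$ on $(0,\infty)$, define a function $s_\mu$ on $(0,1)$ by
\begin{equation}
\label{eq: S}
s_\mu(y):=\frac{t(1-y)}{y},\qquad\text{where } t>0 \text{ solves }\quad y=\int\frac{tx}{1+tx}\,\mu(\diff x).
\end{equation}
This is Voiculescu's $S$-transform at $-y$. The integral in \eqref{eq: S} is analytic in $t$, has positive derivative and is equivalent to the Stieltjes transform. Hence $s_\mu$ is real-analytic, determines $\mu$, and is continuous under weak convergence on $(0,\infty)$. Dilating $\mu$ by a factor $\theta$ divides $s_\mu$ by $\theta$.

\subsection{Main results}
Loosely speaking, we find that \textit{two blocks lose information about an isotropic matrix, whereas three blocks lose only its scale. In fixed dimension, one must add that no block holds more than half of the coordinates.}

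Here is the exact statement in fixed dimension. It requires neither densities nor moments.

\begin{thm}
\label{thm: Fixed}
Let $n\ge d\ge3$ and let $W$ be a Wishart matrix with covariance $I_d$ and $n$ degrees of freedom. The following are equivalent.
\begin{enumerate}
\item[(i)] Any two isotropic matrices with $R(S)\eqd R(S')$ satisfy $[S]\eqd[S']$.
\item[(ii)] Any isotropic matrix with $R(S)\eqd R(W)$ satisfies $[S]\eqd[W]$.
\item[(iii)] $k\ge3$ and $p_1\le d/2$.
\end{enumerate}
\end{thm}

For blocks of size one, $R(S)$ is the ordinary correlation matrix. For instance, an isotropic $S$ has a uniformly distributed correlation matrix only if its shape is that of a Wishart matrix with $d+1$ degrees of freedom.

When the target is a deterministic limiting spectrum, the condition $p_1\le d/2$ disappears. For equal blocks, the eigenvalues of $R(S)$ are even enough.

\begin{thm}
\label{thm: Limit}
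Fix $k\ge2$, let $d\to\infty$ with $p_b/d\to\alpha_b>0$, and let $S=S_d$ be isotropic.
\begin{enumerate}
\item[(a)] If $\mu_S\dto\mu$, a law on $(0,\infty)$, then the block moments of $R(S)$ converge in probability to limits depending only on $\mu$ and $\alpha$. These limits determine every such $\mu$ up to a dilation if and only if $k\ge3$.
\item[(b)] If moreover the blocks are equal, then $\mu_{R(S)}\dto\kappa$, where $\kappa$ is the law on $(0,k)$ whose image $\nu$ under $x\mapsto(k-1)x/(k-x)$ satisfies
\begin{equation}
\label{eq: Forward}
s_\nu(y)=\frac{s_\mu(y)}{s_\mu(Ty)},\qquad Ty:=\frac{1-y}{k-1}.
\end{equation}
\item[(c)] Conversely, take $k\ge3$ equal blocks and assume only that $\mu_{R(S)}\dto\kappa$, for a law $\kappa$ without an atom at zero. Then $\kappa$ is carried by $(0,k)$ and there are scalars $\theta_d=\theta_d(S)>0$ such that $\mu_{\theta_dS}\dto\mu$, where $\mu$ is the law on $(0,\infty)$ given, with $\nu$ as in (b), by
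\begin{equation}
\label{eq: Inverse}
s_\mu(y)=\prod_{j=0}^\infty s_\nu\Big(\frac1k+\frac{y-1/k}{(1-k)^j}\Big).
\end{equation}
\end{enumerate}
\end{thm}

The Marchenko--Pastur law $\MP_c$ of ratio $c\in(0,1]$ has $s(y)=1/(1-cy)$. For it, \eqref{eq: Forward} describes the limiting law of a Fisher matrix with ratios $c$ and $c/(k-1)$. One recovers the known Gaussian limit $\kappa_{k,c}$, the generalised Kesten--McKay law, with density
\[
\frac{k\sqrt{(x_+-x)(x-x_-)}}{2\pi c\,x(k-x)}\quad\text{on }(x_-,x_+),
\qquad x_\pm=\Big(\sqrt{1-c/k}\pm\sqrt{c(1-1/k)}\Big)^2 .
\]
The arcsine law is $\kappa_{2,1}$. We can now say which spectra lead to these laws. Below, $\boxtimes$ is the free multiplicative convolution.

\begin{cor}
\label{cor: KM}
Let the blocks be equal, let $S$ be isotropic and let $c\in(0,1]$.
\begin{enumerate}
\item[(a)] For $k\ge3$, we have $\mu_{R(S)}\dto\kappa_{k,c}$ if and only if $\mu_{\theta_dS}\dto\MP_c$ for some scalars $\theta_d>0$ depending on the spectrum of $S$.
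\item[(b)] For $k=2$, a law $\mu$ leads to $\kappa_{2,c}$ if and only if $(1-cy)s_\mu(y)$ is symmetric about $y=1/2$. Up to dilations, the $\boxtimes$-infinitely divisible solutions are in bijection with the measurable functions $\psi:(1/c,\infty)\to[0,1]$, taken modulo null sets, through
\begin{equation}
\label{eq: Family}
s_\mu(y)=\frac1{1-cy}\exp\bigg\{-\int_{1/c}^\infty\Big(\frac1{x-y}+\frac1{x-1+y}-\frac2{x-1/2}\Big)\psi(x)\,\diff x\bigg\}.
\end{equation}
\end{enumerate}
\end{cor}

The choices $\psi=0$ and $\psi=1$ give the Wishart and inverse Wishart spectra. For $c=1$ and $\psi=1/2$, we get $s_\mu(y)\propto\sqrt{y/(1-y)}$, a member of the family of \citet{HM13}. So the heavy-tailed density
\[
\frac{\sqrt3}{2\pi}\,\frac{x^{-1/3}}{1-x^{2/3}+x^{4/3}},\qquad x>0,
\]
also yields the arcsine law.

\begin{rmk}
Let $S=n^{-1}Z\Lambda Z^\top$, with $Z$ a $d\times n$ standard Gaussian matrix, $d\le n$ and $d/n\to c>0$. The positive definite matrix $\Lambda$, independent of $Z$, may hold the squared radii of an elliptical sample or the serial covariance of the observations. If $\mu_\Lambda\dto H$, a law on $(0,\infty)$, the Marchenko--Pastur equation reads $s_\mu(y)=s_H(cy)/(1-cy)$. By analyticity, three uncorrelated blocks with arbitrary unknown covariances therefore reveal $H$ up to scale.
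\end{rmk}

\subsection{Further identifiability conjecture and open problems}

\begin{conj}
For $k\ge3$ and any proportions $\alpha_b>0$, the limiting spectral distribution of $R(S)$ alone determines $\mu$ up to a dilation.
\end{conj}

Theorem~\ref{thm: Limit} proves this for equal blocks. For unequal blocks our argument uses all the block moments, and we do not know how to do without them. Likewise, Theorem~\ref{thm: Fixed} uses more of $R(S)$ than its eigenvalues. Does their joint law suffice under condition (iii)? Singular matrices, which arise when $d>n$, are not covered here either.

\subsection{Main results derivation}

We begin in fixed dimension. The group $L$ acts by $\Sigma\mapsto l\Sigma l^\top$. The first lemma is a special case of the decomposition of \citet{M55}.

\begin{lem}
\label{lem: Normal}
Every orbit of $L$ contains a matrix $e^A$ with $A$ symmetric and $A_0=0$. If $k=2$, then $\Sigma$ and $\Sigma^{-1}$ belong to the same orbit.
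\end{lem}
\begin{proof}
The function $l\mapsto\tr\log^2(l\Sigma l^\top)$ has compact sublevel sets in $L$. Write $l\Sigma l^\top=e^A$ at a minimiser. For $H$ symmetric and block-diagonal, the derivative of $\tr\log^2(e^{tH/2}e^Ae^{tH/2})$ at $t=0$ is $2\tr(AH)$, and it must vanish. Hence $A_0=0$. The orbit of $\Sigma^{-1}$ contains $e^{-A}$. If $k=2$, then $e^{-A}=Je^AJ$ with $J=P_1-P_2\in L$.
\end{proof}

For $h\in\R^d$, put $N(h):=\sum_{i<j}|h_i-h_j|$, and let $N_{\mathrm{in}}(h)$ be the same sum restricted to the pairs within a block. For a matrix $M$ with eigenvalues $e^{h_1},\dots,e^{h_d}$, we write $N(M):=N(h)$. Let $\mathcal D$ be the set of block-diagonal positive definite matrices of determinant one. It carries a measure $\diff D$ that is invariant under all $l\in L$ with $|\det l|=1$. In terms of the log-eigenvalues $h$ of the blocks, which sum to zero, its density is proportional to the product of $\sinh(|h_i-h_j|/2)$ over the pairs within a block. This product is at most $e^{N_{\mathrm{in}}(h)/2}$.

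Condition (iii) enters through the next lemma. The comparison of $N_{\mathrm{in}}$ with $N$ in its proof is a strict form of the inequality by which \citet{BK15} characterise tempered homogeneous spaces.

\begin{lem}
\label{lem: Bound}
If $k\ge3$ and $p_1\le d/2$, there is an $\varepsilon\in(0,1/4)$ such that
\[
\sup_{\Sigma\succ0}\ \int_{\mathcal D}\exp\big\{-(\tfrac14-\varepsilon)N(D\Sigma)\big\}\,\diff D<\infty .
\]
\end{lem}
\begin{proof}
Take a set of $m$ coordinates, $0<m<d$, that contains a fraction $x_b$ of block $b$. It separates $m(d-m)$ pairs. By concavity, the number of those that lie within a block is
\[
\sum_bp_b^2\,x_b(1-x_b)\le\frac d2\sum_bp_b\,x_b(1-x_b)\le\frac12\,m(d-m).
\]
Equality on the right forces $x_b=m/d\in(0,1)$ for all $b$. Equality on the left then forces $p_b=d/2$ for all $b$, which is impossible for $k\ge3$. There are finitely many sets, so $1/2$ can be replaced by some $\beta<1/2$ in the last bound. Applying this to the sets $\{i:h_i>t\}$ and integrating over $t$ gives $N_{\mathrm{in}}\le\beta N$.

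The integral in the statement is constant on orbits, so we may take $\Sigma=e^A$ with $A_0=0$. Write $D=e^H$. With $\lambda(\cdot)$ the vector of eigenvalues, we have the majorisations
\[
\lambda(H)=\lambda\big((H+A)_0\big)\prec\lambda(H+A)\prec\log\lambda\big(e^{H/2}e^Ae^{H/2}\big).
\]
The first is the pinching inequality and the second is the log-majorisation behind the Golden--Thompson inequality \citep[Chapters~II and~IX]{B97}. Since $N$ is convex and symmetric, $N(D\Sigma)\ge N(D)$. The integral is thus at most a constant times
\[
\int_{\{\sum h_i=0\}}\exp\big\{(\tfrac\beta2-\tfrac14+\varepsilon)N(h)\big\}\,\diff h .
\]
This is finite for small $\varepsilon$, because $N$ is a norm on the hyperplane.
\end{proof}

Let $\Delta_j$ be the leading principal minor of order $j$, with $\Delta_0=1$. For $z\in\mathbb C^d$ with $\sum z_j=0$ and a Haar orthogonal matrix $O$, the spherical function of index $z$ is
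\[
\varphi_z(\Sigma):=\E\prod_{j=1}^d\bigg(\frac{\Delta_j(O\Sigma O^\top)}{\Delta_{j-1}(O\Sigma O^\top)}\bigg)^{z_j-(d+1-2j)/4}.
\]
It is entire in $z$, positive for $z=0$, and depends only on the eigenvalues of $[\Sigma]$. We rely on three classical facts; see \citet[Chapter~IV]{H84} and, for Harish-Chandra's estimate (b), \citet[Section~4.6]{GV88}.

\begin{lem}
\label{lem: Sph}
\begin{enumerate}
\item[(a)] For $D,\Sigma\succ0$, $\ \E\,\varphi_z(D^{1/2}O\Sigma O^\top D^{1/2})=\varphi_z(D)\varphi_z(\Sigma)$.
\item[(b)] For some $C=C(d)$, $\ |\varphi_z(\Sigma)|\le C(1+N(\Sigma))^C\exp\{(C|\operatorname{Re}z|-\tfrac14)N(\Sigma)\}$.
\item[(c)] If $S$ is isotropic, the numbers $\E\varphi_z(S)$, for $z$ purely imaginary, determine the law of $[S]$.
\end{enumerate}
\end{lem}

To prove sufficiency in Theorem~\ref{thm: Fixed}, we build from $R(S)$ a bounded unbiased estimator of $\E\varphi_z(S)$. We get it by integrating $\varphi_z$ along the subgroup, a device borrowed from the theory of periods \citep{II10,SV17}.

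\begin{proof}[Proof of Theorem~\ref{thm: Fixed}]
Clearly (i) implies (ii).

\medskip\noindent\emph{(iii) implies (i).} For $z$ purely imaginary, set
\[
F_z(\Sigma):=\int_{\mathcal D}\varphi_z(D^{1/2}\Sigma D^{1/2})\,\diff D .
\]
By Lemmas~\ref{lem: Bound} and~\ref{lem: Sph}(b), the integral of the modulus is bounded uniformly in $\Sigma$. The invariance of $\diff D$ and the scale invariance of $\varphi_z$ make $F_z$ constant on orbits, so that $F_z(\Sigma)=F_z(R(\Sigma))$. For isotropic $S$, Fubini's theorem and Lemma~\ref{lem: Sph}(a) give
\begin{equation}
\label{eq: Unbiased}
\E F_z\big(R(S)\big)=F_z(I_d)\ \E\varphi_z(S).
\end{equation}
Now $F_0(I_d)>0$, and $F_z(I_d)$ is continuous in $z$ by dominated convergence. The law of $R(S)$ therefore determines $\E\varphi_z(S)$ for imaginary $z$ near zero. By Lemma~\ref{lem: Sph}(b), $\varphi_z(\Sigma)$ is uniformly bounded on a tube $|\operatorname{Re}z|<\delta$, on which $\E\varphi_z(S)$ is consequently holomorphic. It is thus determined for all imaginary $z$, and Lemma~\ref{lem: Sph}(c) applies.

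\medskip\noindent\emph{(ii) implies (iii).} Suppose that (iii) fails. We construct an orthogonally invariant signed measure $\eta$ on the positive definite cone, with a smooth and compactly supported density, such that
\begin{equation}
\label{eq: Kernel}
\begin{aligned}
&\textstyle\int F\,\diff\eta=0&&\text{for every bounded measurable $F$ that is constant on orbits,}\\
&\textstyle\int G\,\diff\eta\ne0&&\text{for some continuous function $G$ of the shape.}
\end{aligned}
\end{equation}
This is enough. Indeed, let $f$ be bounded and measurable, and let $\bar f$ be its average over conjugations by orthogonal elements of $L$. Then $\bar f\circ R$ is constant on orbits by \eqref{eq: Inv}, so $\int f\circ R\,\diff\eta=\int\bar f\circ R\,\diff\eta=0$. The Wishart density is positive and continuous on the cone. Adding a small multiple of $\eta$ to the law of $W$ thus gives an isotropic law with the same rescaled law and a different law of the shape. Put $\Sigma_*:=\diag(2,1,\dots,1)$.

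If $k=2$, take an isotropic law with a smooth density supported near the orthogonal conjugates of $\Sigma_*$. Let $\eta$ be this law minus its image under inversion. Lemma~\ref{lem: Normal} gives the first line of \eqref{eq: Kernel}. For the second, let $G$ be the ratio of the two largest eigenvalues. It equals $2$ at $\Sigma_*$ and, since $d\ge3$, it equals $1$ at $\Sigma_*^{-1}$.

If $p_1>d/2$, put $q:=d-p_1<d/2$, and let the indices $1$ and $2$ refer to the first $p_1$ and the last $q$ coordinates. Consider Cayley's operator
\[
\Omega:=\det\Big(\frac{1+\delta_{ij}}2\frac{\partial}{\partial\Sigma_{ij}}\Big)_{i,j\le d},
\qquad\text{for which}\qquad
\Omega\,e^{-\tr(M\Sigma)}=(-1)^d\det(M)\,e^{-\tr(M\Sigma)}
\]
whenever $M$ is symmetric. It commutes with orthogonal conjugations. For a smooth, compactly supported and orthogonally invariant function $\chi$, let $\eta$ have Lebesgue density $\det(\Sigma)^{-q/2}\,\Omega\chi(\Sigma)$.

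Acting on the first block only, we can turn $\Sigma_{11}$ into the identity and then $\Sigma_{12}$ into the square root of
\[
\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}=\Sigma_{22}-\big((\Sigma^{-1})_{22}\big)^{-1},
\]
padded with zero rows. A function that is constant on orbits is therefore a function of the pair $(\Sigma_{22},(\Sigma^{-1})_{22})$. By uniqueness of Laplace transforms, it suffices to check the first line of \eqref{eq: Kernel} for $F=\exp\{-\tr(A\Sigma)-\tr(B\Sigma^{-1})\}$, with $A,B\succeq0$ supported in the lower $q\times q$ corner. Writing $B=VV^\top$ with $V\in\R^{d\times q}$, we have
\[
\det(\Sigma)^{-q/2}F(\Sigma)=\pi^{-dq/2}\int_{\R^{d\times q}}e^{-\tr\{(A+XX^\top)\Sigma\}}\,e^{2i\tr(V^\top X)}\,\diff X .
\]
The matrix $A+XX^\top$ has rank at most $2q<d$, so $\Omega$ annihilates this function. Integration by parts gives $\int F\,\diff\eta=0$.

It remains to choose $\chi$. The function $g(\Sigma):=\log\det\Sigma-d\log\tr\Sigma$ depends only on the shape. Its gradient at $\Sigma_*$ is the invertible matrix $\Sigma_*^{-1}-\frac d{d+1}I_d$. Let $G:=(g-g(\Sigma_*))^d$. As $\Omega$ is homogeneous of order $d$,
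\[
\Omega\big({\det}^{-q/2}\,G\big)(\Sigma_*)=d!\,\det(\Sigma_*)^{-q/2}\det\nabla g(\Sigma_*)\ne0 .
\]
The orthogonally invariant function $\Omega(\det^{-q/2}G)$ thus keeps a constant sign near the orthogonal conjugates of $\Sigma_*$. Any nonzero $\chi\ge0$ supported there gives $\int G\,\diff\eta\ne0$.
\end{proof}

We now let $d\to\infty$. Given its spectrum, $S$ is a Haar conjugate of a diagonal matrix. Each convergence in Theorem~\ref{thm: Limit} says that a function of the spectrum, namely the conditional expectation of a bounded distance, tends to zero in probability. Passing to almost surely convergent subsequences, we may assume that the spectra are deterministic.

\begin{lem}
\label{lem: Exist}
Let $\mu_S\dto\mu$, a law on $(0,\infty)$. Then $(R(S),P_1,\dots,P_k)$ converges in moments, in probability, to a family $(r,e_1,\dots,e_k)$ in a von Neumann algebra with a faithful normal trace $\tau$. The limit depends only on $\mu$ and $\alpha$, and $r$ is injective. If $\mu^M$ denotes $\mu$ clipped to $[1/M,M]$, the limiting moments for $\mu^M$ tend to those for $\mu$ as $M\to\infty$.
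\end{lem}
\begin{proof}
Let $S^M$ be $S$ with its eigenvalues clipped to $[1/M,M]$. Haar orthogonal conjugates of bounded matrices are asymptotically free from bounded deterministic matrices \citep{CS06}. The convergence thus holds for $S^M$, with $r=a_0^{-1/2}aa_0^{-1/2}$, where $a$ has law $\mu^M$ and is free from the projections $e_b$.

Up to conjugation by an orthogonal element of $L$, the matrix $R(S)$ is the Gram matrix, for the scalar product $S$, of any union of $S$-orthonormal bases of the $k$ coordinate subspaces. Start each basis with a basis of the intersection of that subspace with $\ker(S-S^M)$, and use the same vectors for $S^M$. After such conjugations, $R(S)$ and $R(S^M)$ differ by a matrix of rank at most $2k\operatorname{rank}(S-S^M)$. This is at most $(\epsilon_M+o(1))d$, with $\epsilon_M\to0$ as $M\to\infty$. Both matrices have norm at most $k$, so any given block moment differs by $O(\epsilon_M)+o(1)$. The moments therefore converge as claimed, and the GNS construction provides $(r,e_1,\dots,e_k)$. Finally, $R(S^M)\succeq M^{-2}I_d$, so the law of $r$ has mass at most $\epsilon_M$ at zero, for every $M$.
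\end{proof}

Let $y_1,\dots,y_k>0$ sum to one, and let $v_1,\dots,v_k$ be unit vectors of $\R^k$ with
\begin{equation}
\label{eq: Frame}
\sum_b\alpha_b\,v_bv_b^\top=Y:=\diag(y_1,\dots,y_k).
\end{equation}
Put $V_j:=\sum_bv_b(j)e_b$, so that $\sum_jV_j^2=1$ and $\tau(V_iV_j)=y_j\delta_{ij}$. For $h\in\R^k$, define
\[
m(h):=\sum_{j=1}^ke^{h_j}V_j\,r\,V_j,\qquad \Phi(h):=\tau\big(\log m(h)\big).
\]
We have $m(h)=\sum_{b,b'}\Gamma_{bb'}\,e_bre_{b'}$, where $\Gamma_{bb'}=\sum_je^{h_j}v_b(j)v_{b'}(j)$. The matrix $\Gamma$ is positive definite because the $v_b$ form a basis. Since $\sum_be_bre_b=1$, the spectrum of $m(h)$ lies between the extreme eigenvalues of $\Gamma$. Hence $\Phi$ is smooth, and
\[
\partial_j\Phi(h)=\tau\big(m(h)^{-1}e^{h_j}V_jrV_j\big)
\]
is a continuous function of $h$ and of the limiting block moments.

Block-modified matrices such as $m(h)$ were studied with operator-valued methods by \citet{ANV16}. We only need one identity, which locates $s_\mu$ in $\Phi$. Its proof adapts the centring of resolvents used by \citet{H97}.

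\begin{lem}
\label{lem: Key}
\begin{enumerate}
\item[(a)] At the point $h_j=\log s_\mu(y_j)$, we have $\nabla\Phi(h)=(y_1,\dots,y_k)$.
\item[(b)] If $y_2+\dots+y_k<\min_b\alpha_b$, then $\Phi$ is strictly convex on every line that is not parallel to $(1,\dots,1)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By Lemma~\ref{lem: Exist} and continuity, we may assume that $\mu$ has compact support in $(0,\infty)$. Then $r=a_0^{-1/2}aa_0^{-1/2}$, with $a$ of law $\mu$ and free from the $e_b$. As $a_0$ commutes with the $V_j$, we can replace $r$ by $a$ throughout the formula for $\partial_j\Phi$.

Let $t_j$ correspond to $y_j$ in \eqref{eq: S}, so that $w_j:=t_ja(1+t_ja)^{-1}-y_j$ is centred. For $x\in[0,1]$, consider the $k\times k$ operator matrices
\[
B_x:=\diag\Big(1+\frac{xw_j}{y_j}\Big),\qquad
C_x:=\diag\Big(1-\frac{xw_j}{1-y_j}\Big),\qquad
A_x:=B_xC_x^{-1}.
\]
They commute, they are positive and invertible, and $A_1=\diag(s_\mu(y_j)a)$. Let $V$ be the column with entries $V_j$. Then $\Pi:=VV^*$ is a projection and the entries of $\Pi-Y$ are centred. Put
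\[
Q_x:=V(V^*A_xV)^{-1}V^*A_x .
\]
The function $x\mapsto\tau((Q_x)_{jj})$ is real-analytic on $[0,1]$ and equals $\partial_j\Phi(h)$ at $x=1$. It thus suffices to show that it equals $y_j$ for small $x$.

From $Q_x\Pi=\Pi$ and $Q_xA_x^{-1}(1-\Pi)=0$, we get
\[
Q_xB_x^{-1}\big\{B_x\Pi+C_x(1-\Pi)\big\}=\Pi .
\]
The expression in braces equals $1+xK(\Pi-Y)$, where $K:=\diag\big(w_j/\{y_j(1-y_j)\}\big)$. For small $x$, therefore,
\[
Q_x=\big\{Y+(\Pi-Y)\big\}\sum_{\ell\ge0}\big\{-xK(\Pi-Y)\big\}^\ell\,\big\{1+(B_x-1)\big\}.
\]
Expand the first and last factors. Apart from the term $Y$, all entries are sums of products whose factors are alternately centred functions of $a$ and centred combinations of the $e_b$. By freeness their traces vanish, and $\tau((Q_x)_{jj})=y_j$.

(b) Fix $h$ and a direction $\delta\in\R^k$, and write $m=m(h)$. Put $U_j:=e^{h_j/2}r^{1/2}V_jm^{-1/2}$ and $\xi:=\sum_j\delta_jU_j^*U_j$. Since $\sum_jU_j^*U_j=1$, the second derivative of $\Phi$ in the direction $\delta$ is
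\[
\sum_j\delta_j^2\,\tau(U_j^*U_j)-\tau(\xi^2)=\sum_j\tau\big((\delta_jU_j-U_j\xi)^*(\delta_jU_j-U_j\xi)\big)\ge0 .
\]
Suppose that it vanishes. As $r$ is injective, $\delta_jV_j=V_j\xi'$ for all $j$, with $\xi'=m^{-1/2}\xi m^{1/2}$. Multiplying by $e_b$ on the left gives $\delta_je_b=e_b\xi'$ whenever $v_b(j)\ne0$. So $\delta$ is constant on the support of each $v_b$. If $I$ is a nonempty level set of $\delta$, then \eqref{eq: Frame} shows that $\sum_{j\in I}y_j$ is a sum of some of the $\alpha_b$. For $I\ne\{1,\dots,k\}$ this is impossible, because $\sum_{j\in I}y_j$ then lies in $(0,\min\alpha_b)\cup(1-\min\alpha_b,1)$. Hence $\delta$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: Limit}]
(a) The convergence is Lemma~\ref{lem: Exist}. For $k=2$, the matrices $R(S)$ and $R(S^{-1})$ have the same block moments, by Lemma~\ref{lem: Normal} and \eqref{eq: Inv}. The law $\MP_1$ and its image under inversion thus give the same limit, although only one of them has bounded support.

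Let $k\ge3$ and suppose that $\mu$ and $\mu'$ give the same limit. Take any positive $y_2,\dots,y_k$ with sum less than $\min\alpha_b$, and let $y_1$ complete the sum to one. Then $y$ majorises $\alpha$. By the theorem of \citet{H54}, there is an orthogonal $O$ such that $OYO^\top$ has diagonal $\alpha$. The vectors $v_b(j):=O_{bj}\sqrt{y_j/\alpha_b}$ have unit length and satisfy \eqref{eq: Frame}. The resulting function $\Phi$ is the same for $\mu$ and $\mu'$. By Lemma~\ref{lem: Key}(a), it has the same gradient at the points $(\log s_\mu(y_j))_j$ and $(\log s_{\mu'}(y_j))_j$. By Lemma~\ref{lem: Key}(b), these points differ by a multiple of $(1,\dots,1)$. In particular,
\[
\frac{s_\mu(y_2)}{s_{\mu'}(y_2)}=\frac{s_\mu(y_3)}{s_{\mu'}(y_3)}
\]
for all small $y_2,y_3>0$. The analytic function $s_\mu/s_{\mu'}$ is then constant, so $\mu'$ is a dilation of $\mu$.

(b) Let $\kappa$ be the law of $r$, and view $\nu$ for the moment as a law on $(0,\infty]$. Let $f_1,\dots,f_k\in\R^{k-1}$ be the vertices of a regular simplex, with $\langle f_b,f_{b'}\rangle=(k\delta_{bb'}-1)/(k-1)$. For $y\in(0,1)$, the vectors $v_b=(\sqrt y,\sqrt{1-y}\,f_b)$ satisfy \eqref{eq: Frame} with $Y=\diag(y,Ty,\dots,Ty)$. Moreover,
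\[
V_1rV_1=y\,r,\qquad\sum_{j\ge2}V_jrV_j=(1-y)\,\frac{k-r}{k-1}.
\]
The first coordinate of Lemma~\ref{lem: Key}(a) now reads
\[
y=\int\frac{tu}{1+tu}\,\nu(\diff u),\qquad t=\frac{y\,s_\mu(y)}{(1-y)\,s_\mu(Ty)}.
\]
This gives $\nu(\{\infty\})\le y$ for every $y$, so $\nu$ is carried by $(0,\infty)$. Comparing with \eqref{eq: S} yields \eqref{eq: Forward}.

\begin{rmk}
Formula \eqref{eq: Forward} also follows from the usual rules for $S$-transforms, because $S_0$ is then the average of $k$ asymptotically free conjugates of $S$. For $k=2$ the map $T$ is a reflection, and the part of $\log s_\mu$ that is even about $1/2$ cancels. For $k\ge3$ it is a contraction, and only constants cancel.
\end{rmk}

(c) We first prove tightness up to scale. Fix $\epsilon\in(0,1/2)$. Let $E_-$ and $E_+$ be the projections on the eigenvectors of $S$ for its $\lceil\epsilon d\rceil$ smallest and largest eigenvalues. Call $\lambda_-$ the largest eigenvalue of the first group and $\lambda_+$ the smallest of the second. For $v$ in the range of $E_-$,
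\[
v^\top Sv\le\lambda_-|v|^2,\qquad v^\top S_0v\ge v^\top P_1SP_1v\ge\lambda_+|E_+P_1v|^2 .
\]
By asymptotic freeness, $d^{-1}\tr(E_-P_1E_+P_1E_-)$ tends to $2\gamma:=\epsilon^2\alpha_1(1-\alpha_1)>0$. With probability tending to one, the positive contraction $E_-P_1E_+P_1E_-$ thus has at least $\gamma d/2$ eigenvalues above $\gamma$. By the min-max principle, $R(S)$ then has at least $\gamma d/2$ eigenvalues not exceeding $\lambda_-/(\gamma\lambda_+)$. Since $\kappa(\{0\})=0$, the ratio $\lambda_+/\lambda_-$ must stay bounded. This holds for every $\epsilon$, so the spectral distributions of $S$ divided by a median eigenvalue are tight in $(0,\infty)$.

Put $\theta_d:=s_{\mu_S}(1/k)$. By the continuity of $\mu\mapsto s_\mu(1/k)$, the laws $\mu_{\theta_dS}$ are tight as well, and each limit point $\mu$ has $s_\mu(1/k)=1$. As $R(\theta_dS)=R(S)$, part (b) shows that $\kappa$ is carried by $(0,k)$ and that $\mu$ satisfies \eqref{eq: Forward}. Iterating this equation,
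\[
s_\mu(y)=s_\mu(T^\ell y)\prod_{j<\ell}s_\nu(T^jy),\qquad T^jy=\frac1k+\frac{y-1/k}{(1-k)^j}.
\]
Since $k\ge3$, we have $T^\ell y\to1/k$, and \eqref{eq: Inverse} follows. The limit point is therefore unique.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: KM}]
Part (a) and the first claim of (b) follow from Theorem~\ref{thm: Limit}(b) and (c), on comparing with $s(y)=1/(1-cy)$.

By \citet[Theorem~6.13]{BV93}, the functions $w=\log s_\mu$ of the $\boxtimes$-infinitely divisible laws on $(0,\infty)$ are exactly the real functions on $(0,1)$ that continue analytically to Pick functions, that is, to maps of the upper half-plane into its closure. Such a function has a unique representation
\[
w(y)=\beta_0+\beta_1y+\int_{\R\setminus(0,1)}\Big(\frac1{x-y}-\frac1{x-1/2}\Big)\,\omega(\diff x),
\]
with $\beta_1\ge0$ and a positive measure $\omega$ integrating $(1+x^2)^{-1}$. The function $-w(1-y)$ is of the same kind, with the same $\beta_1$ and with the image $\check\omega$ of $\omega$ under $x\mapsto1-x$. The symmetry condition reads
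\[
w(y)-w(1-y)=\log\frac{1-c+cy}{1-cy}.
\]
The right-hand side has no linear term, and its measure is Lebesgue measure on the complement of $(1-1/c,1/c)$. The condition therefore holds exactly when $\beta_1=0$ and $\omega+\check\omega$ is that measure. Equivalently, $\omega$ has density $1-\psi(x)$ at $x$ and $\psi(x)$ at $1-x$, for $x>1/c$, where $\psi$ takes values in $[0,1]$, and $\omega$ has no other mass. This is \eqref{eq: Family}, with the constant $\beta_0$ accounting for dilations.
\end{proof}

\end{document}
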